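# Variable Selection and Classification by Interaction Scans: Sharp Thresholds Under Limited Communication

Claude

*Autonomous unpublished manuscript*

**Abstract**

A categorical response depends on $s$ of $d$ predictors, the others being independent noise, and $n$ cases are observed. Many selection and classification methods scan the predictors at most $t$ at a time and pass a short summary from one scan to the next. Adaptive tubes, trees and kernel machines have $t=1$, and pairwise interaction tests have $t=2$. We study such methods when the scans have unlimited computing power and the summaries have total length polynomial in $n$ and $\log d$.

For each variable $j$ we define an efficacy $e_t(j)$ by a min-max formula in conditional informations. Suppose that $t$ and the number of classes are fixed, the design density is bounded, $s\le n$, and $\log(2s)\log n=o(\log d)$. Then no such method can shortlist a variable with $ne_t(j)\le(1-\epsilon)\log d$, or asymptotically beat the Bayes rule that ignores those variables. A forward scan finds all variables with $ne_t(j)>(1+\epsilon)\log d$. It does so for every fixed unknown law, and for known discretized laws with $s\log n=o(\log d)$.

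For monotone $\beta$-Hölder class probabilities, with $\beta\le1$, a uniform design, fixed $s\ge t$, $d\ge n$ and $\log d=o(n)$, the smallest selectable effect has order $(\log d/n)^{\beta/(2\beta+2s-t)}$ when the summaries have $d^{o(1)}$ bits. The lower bounds use no hardness conjecture.

Keywords: Communication complexity, Efficacy, Importance score, Interaction detection

## 1. Introduction

Suppose that a class label is to be predicted from a very large number of measurements, of which few matter. In a genetic association study, for instance, the markers far outnumber the subjects, and a marker may act only in combination with others. Examining every combination is out of the question. In practice one scans the predictors singly, in pairs or in triples, records what was found, and scans again. We ask how many cases any method of this kind needs, and what is gained by scanning larger groups.

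Methods that scan single predictors include iterated screening (Fan and Lv [8]), forward regression (Wang [22]), random forests (Breiman [3]) and metric learning (Liu and Ruan [14]). GUIDE (Loh [15]) also tests pairs, and Lee et al. [13] use larger groups.

Our starting point is the CATCH algorithm of Tang et al. [20], which extends EARTH (Doksum et al. [7]) to categorical responses. CATCH scores each predictor inside neighborhoods, called tubes, that restrict all the other predictors, and it reshapes the tubes iteratively. Its authors show by simulation that it finds a variable with no marginal effect, compare it with GUIDE, and study consistency for $d$ as large as $\exp(n^b)$. Their theory assumes that relevant variables have large scores. It leaves open for which laws any choice of tubes and scores can achieve this, and whether tubes can replace a search over pairs.

The tube distance is a sum over predictors. So although a tube involves all $d$ predictors, groups of predictors affect one another essentially through an $n\times n$ array. We make this property a definition. The predictors are divided into many blocks, and for each set of $t$ blocks there is a site that sees them and has unlimited computing power. A *procedure of order $t$* is any exchange of messages among the sites. Its *budget* is the total number of bits sent.

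We obtain three results for fixed $t$, a fixed number of classes, a bounded design density and independent noise predictors.

1. **A sharp threshold for each variable.** Variable $j$ needs $n=(1+o(1))\log d/e_t(j)$ cases, where $e_t(j)$ is given by (2.2). The lower bound holds for every budget polynomial in $n$ and $\log d$, provided $s\le n$ and $\log(2s)\log n=o(\log d)$ (Theorem 7.2). A forward scan attains it for every fixed unknown law, with no smoothness assumption, and for known discretized laws with $s\log n=o(\log d)$ (Theorem 6.1).

2. **The exact learning curve.** Let the law be fixed and $\log n=o(\log d)$. Away from the thresholds, the best limiting misclassification rate with budget $d^{o(1)}$ is the Bayes error based on the selectable variables (Corollary 7.1). Thus nothing is lost by selecting first and classifying afterwards.

3. **A different nonparametric rate at each order.** Take monotone $\beta$-Hölder class probabilities and a uniform design, with $\beta\le1$, fixed $s\ge t$, $d\ge n$ and $\log d=o(n)$. With budget $d^{o(1)}$, the minimax selection rate is $(\log d/n)^{\beta/(2\beta+2s-t)}$ (Theorem 7.3). Scanning single predictors raises the effective dimension from $s$ to $2s-1$, and each further order removes exactly one dimension.

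For unrestricted procedures, thresholds in terms of conditional information go back to Malyutov [16]; see Scarlett and Cevher [18]. They correspond to our case $t=s$.

The closest work on restricted procedures is by Joshi et al. [11]. For a fixed law and a product design, they show that the exponent of $d$ in the statistical query complexity is a version of the leap of Abbe et al. [1]. In our notation, that exponent is the least $t$ for which every $e_t(j)$ is positive. Statistical queries return population averages with adversarial errors. The model therefore gives no sample size threshold, and it does not cover tubes or gradient descent on a training sample.

The communication and memory lower bounds that we know for related problems divide the cases (Braverman et al. [2], Garg et al. [9]), or divide the predictors into disjoint groups (Chen et al. [5]; see also [23]). For $t\ge2$ our sites overlap, so the product structure behind such arguments is lost.

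Our main tool is Theorem 7.1. It says, roughly, that if every $t$ hidden columns are statistically undetectable, then all of them together are undetectable at order $t$ with a small budget. It is proved by a recursive reduction to a theorem of Sherstov [19]. Three ideas are borrowed:

- Håstad and Goldmann [10] evaluated sums over $t$-tuples with $t+1$ overlapping players.
- Kumar et al. [12] studied protocols with sites of this kind, for secret sharing schemes of their own design.
- Rashtchian et al. [17] embedded set disjointness in planted models with nonoverlapping data.

The forward scan uses a penalty like that of Chen and Chen [4]. To our knowledge, the recursion that handles an arbitrary law and the resulting thresholds for $2\le t<s$ are new.

Our bounds concern communication and not running time. They do not cover algorithms that move about $d$ bits between blocks, such as the hashing method of Thanei et al. [21] or Gaussian elimination.

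Section 2 defines the procedures and the efficacy, and Section 3 gives the algorithm. Section 4 contains examples, and Section 5 gives properties of the efficacy. Consistency is proved in Section 6 and optimality in Section 7.

## 2. Importance Scores for Interaction Scans

### 2.1. The Model

Write $[s]=\{1,\dots,s\}$. Logarithms are natural. Let $Y\in[C]$, with $C\ge2$. Let $Z=(Z_1,\dots,Z_s)$ have uniform marginals on $[0,1]$ and a joint density bounded by $\Gamma$. The law of $Y$ given $Z$ is arbitrary.

Let $\sigma:[s]\to[d]$ be a uniformly random injection. The *active* predictors are $X_{\sigma(j)}=Z_j$. The other predictors are *noise*: they are i.i.d. uniform and independent of $(Z,Y)$. When the $Z_j$ are dependent, the active predictors may include some that are only correlated with the relevant ones.

A continuous predictor is put on the uniform scale by its distribution function. A discrete or categorical predictor is put there by giving each level an interval and drawing a point from it. The common scale prevents an active predictor from being recognized by its marginal law alone.

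Given $\sigma$, the cases $(X^{(i)},Y^{(i)})$, $0\le i\le n$, are i.i.d. Cases $1,\dots,n$ form the training sample, and $Y^{(0)}$ is to be predicted. The *column* of predictor $l$ is $(X_l^{(0)},\dots,X_l^{(n)})$. As in [20], a prediction $\hat Y$ is judged by its integrated misclassification rate, $\mathrm{IMR}=P(\hat Y\ne Y^{(0)})$. The Bayes error based on $T\subseteq[s]$ is
$$R(T)=1-E\max_cP(Y=c\mid Z_T).$$

### 2.2. Procedures of Order $t$

Divide the predictors into $m$ blocks of equal size. We assume that $m$ divides $d$.

**Definition 1.** *Procedure of order $t$.* There is one site for each set of $t$ blocks. It sees the columns in those blocks, the training labels and a shared random seed. The sites write bits on a common board, and each bit is an arbitrary measurable function of the board and of what its writer sees. The board, the training labels and the seed determine who writes next, when to stop, and the output. The output is a set $\hat S\subseteq[d]$, a prediction $\hat Y$, or both. The procedure has *budget* $B\ge1$ if at most $B$ bits are ever written. The budget is *polynomial* if $B\le(n\log d)^{O(1)}$.

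Our main asymptotic condition is the following. The law of $(Z,Y)$ may change with $n$.

**(A)** $t$, $C$ and $\Gamma$ are fixed, $n\to\infty$, $s\le n$, $s^2=o(m)$, $m=n^{O(1)}$, and $\log(2s)\log n=o(\log d)$.

The last requirement holds when $d\ge\exp(n^b)$ for some $b>0$. The requirement $s^2=o(m)$ keeps the active predictors in different blocks. It does not restrict the methods below, which can be run with any $m$.

**Remark 2.1.** The following methods have polynomial budget. We assume that $m$, the number of bits per posted number, and the numbers of iterations, trees and hidden units are all polynomial.

- *CATCH has order 1.* In each iteration a site posts the array $\sum_l w_l|X_l^{(i)}-X_l^{(i')}|$ and the total weight, both summed over its block. It can then form the tubes for any of its predictors by subtracting one term from the grand total. The deletion threshold needs two more sums.
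- *Kernel classifiers* based on inner products or squared distances have order 1 for the same reason.
- *Random forests have order 1.* At each node, each site posts its best split and the resulting division of the cases.
- *Gradient training of a fully connected network has order 1.* Each site keeps the first-layer weights of its block and posts their contribution to the hidden units.
- *A sum or maximum over all $t$-subsets of predictors has order $t$*, since each subset is seen by some site. This covers the pairwise tests of GUIDE.

One method may follow another, as when CATCH precedes a support vector machine. The intermediate selection need not be posted, because each site knows which of its predictors were kept.

### 2.3. Efficacy of Order $t$

Let $f_T(z_T,y)$ be the density of $(Z_T,Y)$, so that $f_\emptyset(y)=P(Y=y)$. For disjoint $T,A\subseteq[s]$ put
$$I(T)=E\log\frac{f_T(Z_T,Y)}{f_\emptyset(Y)},\qquad I(A\mid T)=I(T\cup A)-I(T).\tag{2.1}$$
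For independent predictors, $I(A\mid T)$ is the mutual information of $Y$ and $Z_A$ given $Z_T$. It measures association in an infinitely thin tube that fixes $Z_T$, averaged over tube centers.

**Definition 2.** *Efficacy.* The efficacy of order $t$ of variable $j$ is
$$e_t(j)=\min_{T\subseteq[s]\setminus\{j\}}\ \max_{\substack{A\subseteq[s]\setminus T\\1\le|A|\le t}}\frac{I(A\mid T)}{|A|}.\tag{2.2}$$
For $\theta\ge0$, let $S_t(\theta)=\{j:e_t(j)>\theta\}$.

The set $A$ need not contain $j$. The inner maximum is the best information per new variable available to a scan that already knows $T$. The outer minimum finds the point at which a search for $j$ is most easily stopped.

## 3. Variable Selection by Groups: The Forward Scan Algorithm

### 3.1. Two Scores

The algorithm uses a score $\ell(J)$ for sets $J\subseteq[d]$, computed from the training sample, and a number $\gamma$ that tends to zero.

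*The rank score.* Let $q$ be the largest power of two not exceeding $\min\{\log n,\log(\log d/\log n)\}$. Under (A), $q\to\infty$. Cut each predictor into $q$ bins at its sample quantiles, and call the result $\bar X_l$. With $\hat H$ denoting empirical entropy, put
$$\ell(J)=n\Big\{\sum_{l\in J}\hat H(\bar X_l)+\hat H(Y)-\hat H(\bar X_J,Y)\Big\},\qquad\gamma=1/q.\tag{3.1}$$
Thus $2\ell(J)$ is the likelihood ratio chi-square for complete independence in a contingency table. It requires no knowledge of $s$ or of the law.

*The likelihood score.* Suppose that the law is known and *discretized*. By this we mean that $f_{[s]}$ depends on each $z_j$ only through its bin in a common partition of $[0,1]$ into at most $2^n$ intervals. Put
$$\ell(J)=\max_\pi\sum_{i=1}^n\log\frac{f_{\pi(J)}(X_J^{(i)},Y^{(i)})}{f_\emptyset(Y^{(i)})},\qquad\gamma=\Big(\frac{s\log n}{\log d}\Big)^{1/2}.\tag{3.2}$$
Here $\pi$ ranges over injections $J\to[s]$, and $X_l$ takes the place of $Z_{\pi(l)}$. If $|J|>s$, then $\ell(J)=-\infty$.

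### 3.2. The Algorithm

(0) **Initializing:** Set $\hat S=\emptyset$.

(1) **Scanning:** Each site considers the nonempty sets $J$ of at most $t$ of its predictors outside $\hat S$. It finds one that maximizes the gain
$$\ell(\hat S\cup J)-\ell(\hat S)-(1+\gamma)|J|\log d,$$
and posts its indices and binned columns.

(2) **Updating:** If the largest gain among the posted sets is positive, add that set to $\hat S$ and return to (1). Otherwise, or after $n$ additions, go to (3).

(3) **Classifying:** Output $\hat S$. Predict $Y^{(0)}$ by majority vote among the training cases that share the bins of $X^{(0)}_{\hat S}$.

Under (A), this is a procedure of order $t$ with polynomial budget.

## 4. Examples

In these examples the $Z_j$ are independent. We use the fact that $I(A\mid T)$ is nondecreasing in $T$ (Lemma 5.1).

**Example 4.1.** *A two-way switch.* In the main simulation of [20], a binary $Z_5$ decides whether $Y$ is a function of $(Z_1,Z_2)$ or the same function of $(Z_3,Z_4)$. There $I(\{5\})=0$. However, $I(\{j\})>0$ for $j\le4$, and $I(\{5\}\mid\{1\})>0$. So every $e_1(j)$ is positive, and order 1 suffices. This agrees with the reported success of CATCH.

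**Example 4.2.** *A pure interaction.* Fix $s>t$ and let $Y=\prod_j\mathrm{sign}(Z_j-\frac12)$. Taking $T=\emptyset$ gives $e_t(j)=0$. Proposition 7.1 will show that the IMR is at least $\frac12-o(1)$ for every $n$ and all budgets up to a fixed power of $d$. With $s=2$ and $t=1$, it follows that under (A) no reweighting of tubes as in Remark 2.1 can replace a search over pairs.

**Example 4.3.** *An $L$-way switch.* Let $L=2^k$, and let all $s=k+L$ active variables be fair signs. The first $k$ are switches. They address one of the other $L$ variables, called leaves, and $Y$ equals that leaf. We claim that, for fixed $t$ and $L\to\infty$,
$$e_t(j)\sim\frac{2^{t-2}}{tL^2}\quad\text{for every }j.\tag{4.1}$$

Suppose that $A$ has $u$ switches and $v$ leaves, with $u$ and $v$ bounded. Then $E(Y\mid Z_A)$ is uniformly $O(1/L)$ and has second moment $v2^u/L^2$. Hence $I(A)=(1+o(1))v2^{u-1}/L^2$. The largest value of $v2^u/(u+v)$ with $1\le u+v\le t$ is $2^{t-1}/t$. Taking $T=\emptyset$ gives the upper bound in (4.1).

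For the lower bound, let $T\ne[s]$. If $T$ omits a leaf, let $A$ consist of that leaf and those of the first $t-1$ switches that are not in $T$. Then $I(A\mid T)\ge(1+o(1))2^{t-2}/L^2$. Otherwise $T$ contains every leaf and omits a switch $a$. Conditioning on only $2^t$ leaves then gives $I(\{a\}\mid T)\ge(1+o(1))2^{t-1}/L^2$. This proves (4.1).

Now let $t=s$ and $A=[s]\setminus T$, so that $I(A\mid T)=H(Y\mid Z_T)$. This entropy is at least $\frac12\log2$ if $T$ omits a switch, and it equals $|A|\log2/L$ otherwise. So $e_s(j)\ge\log2/(4L)$.

Thus $6L\log d$ cases suffice for exhaustive search, while order $t$ needs about $t2^{2-t}L^2\log d$. To first order, pairs gain nothing over single predictors here, and triples save one quarter of the sample.

## 5. Properties of the Efficacy

Call $T$ *$\theta$-closed* if $I(A\mid T)\le\theta|A|$ for all $A\subseteq[s]\setminus T$ with $|A|\le t$. The set $[s]$ is always closed.

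**Lemma 5.1.** *$I(A\mid T)$ is nonnegative and nondecreasing in $T$. The set $S_t(\theta)$ is $\theta$-closed and is contained in every $\theta$-closed set.*

*Proof.* $I(A\mid T)$ is the expected Kullback–Leibler divergence of the law of $Z_A$ given $(Z_T,Y)$ from the uniform law. The first statement follows from nonnegativity and convexity of the divergence.

By (2.2), $e_t(j)\le\theta$ exactly when some $\theta$-closed set omits $j$. So $S_t(\theta)$ is the intersection of all closed sets, and it remains to show that intersections of closed sets are closed.

Let $T$ and $T'$ be closed, and let $A$ be disjoint from $T\cap T'$, with $|A|\le t$. Put $A_1=A\cap T$ and $A_2=A\setminus T$. Then $A_1$ is disjoint from $T'$, and
$$\begin{aligned}I(A\mid T\cap T')&=I(A_1\mid T\cap T')+I(A_2\mid(T\cap T')\cup A_1)\\&\le I(A_1\mid T')+I(A_2\mid T)\le\theta|A|.\qquad\square\end{aligned}$$

For $n'\ge2$ independent cases, define
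$$\lambda_{A|T}=\prod_i\frac{f_{T\cup A}(Z^{(i)}_{T\cup A},Y^{(i)})}{f_T(Z_T^{(i)},Y^{(i)})}.$$
This is the conditional density of the columns in $A$, given the labels and the columns in $T$. We take $n'=n$ in Section 6 and $n'=n+1$ in Section 7. The next two lemmas are proved in the Appendix.

**Lemma 5.2.** *For $0<\delta\le\frac12$ and $x>0$,*
$$P\big\{|\log\lambda_{A|T}-n'I(A\mid T)|>4\delta n'I(A\mid T)+x\big\}\le8\exp\Big\{-\frac{\delta x}{\log(n'C\Gamma)}\Big\}.$$

**Lemma 5.3.** *Assume (A), fix the law and $T\subseteq[s]$, and use the rank score. Then $\ell(\sigma(T))/n\to I(T)$ in probability, and majority vote on the bins of $\sigma(T)$ has $\mathrm{IMR}\to R(T)$.*

## 6. Consistency of the Forward Scan

Assume (A), and consider two cases:

**(a)** the law is fixed and the rank score is used;

**(b)** the law is known and discretized, $s\log n=o(\log d)$, and the likelihood score is used.

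We condition on $\sigma$ and write $T$ for $\sigma(T)$ inside $\ell$. Following [20], type I errors are false selections and type II errors are omissions.

### 6.1. Type I consistency

Let $T\subseteq[s]$, and let $F$ be a nonempty set of at most $t$ noise predictors. We show that
$$E\exp\{\ell(T\cup F)-\ell(T)\}\le M_n,\qquad\text{where }2^sM_n=o(d^\gamma).\tag{6.1}$$

In case (a), adding a noise predictor $l$ to a set $J$ increases the score by $n\{\hat H(\bar X_l)-\hat H(\bar X_l\mid\bar X_J,Y)\}$. Given the other data, $\bar X_l$ is uniform on the sequences with its bin counts. We use three standard counts (Csiszár and Körner [6], Chapter 2):

- There are at least $(n+1)^{-q}\exp\{n\hat H(\bar X_l)\}$ such sequences.
- At most $\exp\{n\hat H(\bar X_l\mid\bar X_J,Y)\}$ of them give any one joint table.
- There are at most $(n+1)^{Cq^{|J|+1}}$ joint tables.

So the exponential of the increase has conditional mean at most $(n+1)^{q+Cq^{|J|+1}}$. Adding the members of $F$ in turn gives $M_n=(n+1)^{2tCq^{s+t}}$. The choice of $q$ gives $q^{s+t+1}\log n=o(\log d)$, and (6.1) follows.

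In case (b), bound the maximum in (3.2) by a sum over at most $s^s$ injections, after exponentiating. Integrating out the noise columns turns each term into one of the likelihoods that define $\exp\ell(T)$. So $M_n=s^s$ will do. Since $\log(2^ss^s)=O(\gamma^2\log d)$, $\gamma\to0$ and $\gamma\log d\to\infty$, we again have (6.1).

By Markov's inequality and a union bound, with probability at least $1-t2^sM_nd^{-\gamma}\to1$,
$$\ell(T\cup F)-\ell(T)<(1+\gamma)|F|\log d\quad\text{for all such }T\text{ and }F.$$
Suppose that this holds and that $\hat S$ so far contains only active predictors. Then deleting the noise members of a candidate set strictly increases its gain, the empty set having gain zero. So no noise predictor is ever added.

### 6.2. Type II consistency

Fix $\delta\in(0,1)$. We show that, with probability tending to one,
$$\ell(T\cup A)-\ell(T)\ge(1-\delta)nI(A\mid T)-\delta\log d\quad\text{for all disjoint }T,A\subseteq[s].\tag{6.2}$$

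In case (a), the left side is nonnegative, which settles the pairs with $I(A\mid T)=0$. Lemma 5.3 settles the finitely many others.

In case (b), $\ell(T\cup A)\ge\log\lambda_{T\cup A|\emptyset}$. Each likelihood in (3.2) is a conditional density given the labels, so $E\{e^{\ell(T)}/\lambda_{T|\emptyset}\}\le s^s$. Hence, except with probability $(2s)^sd^{-\delta/2}\to0$,
$$\ell(T)\le\log\lambda_{T|\emptyset}+\tfrac\delta2\log d\quad\text{for all }T.$$
The left side of (6.2) is then at least $\log\lambda_{A|T}-\frac\delta2\log d$. Apply Lemma 5.2 with $\delta/4$ and $x=\frac\delta2\log d$. The union bound over the $3^s$ pairs tends to zero because $s\log n=o(\log d)$. This proves (6.2).

### 6.3. Type I and II consistency

**Theorem 6.1.** *Assume (A) and either (a) or (b). For every $\epsilon>0$, with probability tending to one, the forward scan satisfies*
$$\sigma\big(S_t((1+\epsilon)\log d/n)\big)\subseteq\hat S\subseteq\sigma([s]).$$

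*Proof.* On the events above, $\hat S=\sigma(T)$ for some $T\subseteq[s]$. If $n$ additions were made, then $T=[s]$. Otherwise no set has positive gain, and (6.2) gives
$$(1-\delta)nI(A\mid T)\le(1+\gamma+\delta)|A|\log d$$
for all $A\subseteq[s]\setminus T$ with $|A|\le t$. For small $\delta$ and large $n$, the set $T$ is therefore closed at level $(1+\epsilon)\log d/n$. Now apply Lemma 5.1. $\square$

## 7. Optimality Among Procedures of Order $t$

### 7.1. Hidden columns

We use one result from communication complexity.

**Sherstov's theorem** ([19], unique disjointness). *Let $x\in\{0,1\}^{k\times K}$, with $k\ge2$, have at most one column consisting entirely of ones. There are $k$ players, and player $c$ sees every row except row $c$. The players share random bits and communicate by broadcast. Any protocol that decides whether there is a column of ones, with error probability at most $1/3$ on every such $x$, uses $\Omega(\sqrt K/(2^kk))$ bits.*

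Consider the following testing problem. Fix $u\ge1$ different blocks, and fix a set $G_j$ of $N$ predictors in the $j$th of them.

- Under $P_0$, the columns in $G_1,\dots,G_u$ are independent and uniform.
- Under $P_1$, we also draw columns $(\xi_1,\dots,\xi_u)$ from a law $Q$. Independently for each $j$, we overwrite a uniformly chosen column of $G_j$ by $\xi_j$.

The labels and all other columns are independent of these draws and have the same law under both hypotheses. They may be constants.

Call $Q$ *$(t,\Lambda)$-spread* if $\xi_A$ has a density bounded by $\Lambda^{|A|}$ whenever $1\le|A|\le t$. Necessarily $\Lambda\ge1$. Nothing is assumed about larger sets, whose law may be singular.

**Theorem 7.1.** *Let $Q$ be $(t,\Lambda)$-spread. Let $\psi\in\{0,1\}$ be the output of a procedure of order $t$ with budget $B$. For all integers $K\ge1$ and $D\ge(t+1)\log u$,*
$$|P_1(\psi=1)-P_0(\psi=1)|\le2^{(t+2)D}\Big\{c_tB^{1/2}K^{-1/4}+K^D(t\Lambda/N)^{1/2}\Big\},\tag{7.1}$$
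*where $c_t$ depends only on $t$. If $u\le t$, the total variation distance between $P_0$ and $P_1$ is at most $(t\Lambda/N)^{1/2}$.*

*Proof.* We hide a complete set of columns among many incomplete sets, and show by induction that the incomplete sets go unnoticed.

*Step 1: lists of hidden sets.* Put $M=K^D$. If $N<M$, the bound exceeds one. Otherwise let $N'=\lfloor N/M\rfloor\ge N/(2M)$.

Let $\mathcal L=(U_1,\dots,U_a)$ be a list of $a\le M$ subsets of $[u]$. Generate data from $P_0$ and modify them as follows. Independently for each $j$, choose disjoint sets $G_{j1},\dots,G_{jM}\subseteq G_j$ of size $N'$ uniformly at random. For each $b\le a$, draw an independent copy $\xi^b$ from $Q$. For each $j\in U_b$, overwrite a uniformly chosen column of $G_{jb}$ by $\xi_j^b$.

Let $p(\mathcal L)$ be the probability that $\psi=1$ on these data. By symmetry, it does not depend on the order of the list. The empty list gives $P_0$, and the list with the single entry $[u]$ gives $P_1$.

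Write $\mathcal L+aU$ for $\mathcal L$ followed by $a$ copies of $U$. For $0\le r\le D$, put
$$k_r=t+(u-1)\Big(\frac t{t+1}\Big)^r,\qquad\Delta_r=\max|p(\mathcal L+aU)-p(\mathcal L)|.$$
The maximum is over all $\mathcal L$, $a$ and $U$ with $|\mathcal L|+a\le K^r$ and $|U|\le k_r$. Since $k_0\ge u$, the left side of (7.1) is at most $\Delta_0$.

*Step 2: small sets.* We have $k_D\le t+(u-1)/u<t+1$, so the sets $U$ in the definition of $\Delta_D$ have $|U|\le t$. Given the sets $G_{jb}$, the laws for $\mathcal L+aU$ and $\mathcal L$ are product laws that differ in at most $M$ factors.

Let $g_A$ be the density of $\xi_A$, with $g_\emptyset=1$. The likelihood ratio of one such factor is
$$W=(N')^{-|U|}\sum_\pi g_U(V_\pi),$$
where $\pi$ picks one position in $G_{jb}$ for each $j\in U$, and $V_\pi$ denotes the columns in those positions.

Suppose that $\pi$ and $\pi'$ agree exactly on $A$. For uniform columns,
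$$E\,g_U(V_\pi)g_U(V_{\pi'})=\int g_A^2\le\Lambda^{|A|}.$$
Averaging over $\pi$ and $\pi'$ gives $EW^2\le(1+\Lambda/N')^t$. So each factor has Kullback–Leibler divergence at most $\log EW^2\le t\Lambda/N'$. By Pinsker's inequality, the total variation distance is at most $\{Mt\Lambda/(2N')\}^{1/2}$. Hence
$$\Delta_D\le K^D(t\Lambda/N)^{1/2}.\tag{7.2}$$
The same computation with $K=1$ proves the last statement of the theorem.

*Step 3: the recursion.* We show that, for $r<D$,
$$\Delta_r\le c_tB^{1/2}K^{-1/4}+2^{t+2}\Delta_{r+1}.\tag{7.3}$$
Take $\mathcal L$, $a$ and $U$ attaining $\Delta_r$. Split $U$ into $t+1$ parts $U^1,\dots,U^{t+1}$, possibly empty, whose sizes differ by at most one. Each part has at least $(|U|-t)/(t+1)$ members. So a union of at most $t$ parts has size at most
$$t+(|U|-t)\frac t{t+1}\le k_{r+1}.$$

For $x\in\{0,1\}^{(t+1)\times K}$, define
$$U_i(x)=\bigcup_{c:\,x_{ci}=1}U^c,\qquad\mathcal L(x)=\mathcal L+aU_1(x)+\dots+aU_K(x).$$
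This list has length $|\mathcal L|+aK\le K^{r+1}$.

Suppose that $x$ has no column of ones, and group its equal columns together. Then $\mathcal L(x)$ arises from $\mathcal L$ in at most $2^{t+1}$ steps, each appending copies of one set of size at most $k_{r+1}$. Hence
$$|p(\mathcal L(x))-p(\mathcal L)|\le2^{t+1}\Delta_{r+1}.$$
If $x$ has exactly one column of ones, the same argument gives
$$|p(\mathcal L(x))-p(\mathcal L+aU)|\le2^{t+1}\Delta_{r+1}.$$
Put $g=\Delta_r-2^{t+2}\Delta_{r+1}$. If $g\le0$, then (7.3) holds. Otherwise, the values of $p(\mathcal L(x))$ for the two kinds of input are separated by an interval of length $g$ that does not depend on $x$.

Now $t+1$ players can run the procedure on data generated from $\mathcal L(x)$. They use shared randomness for the seed and for every draw in Step 1, including a position in each $G_{jb}$. If $j\in U^c$, the content of block $j$ is determined by these draws and row $c$ of $x$. The content of any block outside $U$ is determined by the draws alone.

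A site sees only $t$ blocks, so there is a part $U^c$ none of whose blocks it sees. Player $c$ knows everything that this site sees and can write its bits. One run therefore costs at most $B$ bits.

Repeat the run $\lceil3/g^2\rceil$ times independently, and compare the frequency of $\psi=1$ with the midpoint of the separating interval. By Chebyshev's inequality, the error probability is at most $1/3$. The cost, including a bit for the answer, is at most $5B/g^2$. Continuous shared randomness causes no difficulty, because it only selects one of finitely many deterministic protocols on the inputs $x$. Sherstov's theorem now gives $g\le c_tB^{1/2}K^{-1/4}$, which is (7.3).

Iterating (7.3) and using (7.2) gives (7.1). $\square$

In Step 3, each column of $x$ controls all $a$ copies at once. The error therefore does not grow with $a$, and this is what allows $s$ to be large below.

### 7.2. Selection and classification

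**Proposition 7.1.** *For each $t$ there is $c_t'>0$ with the following property. Fix $\epsilon\in(0,1)$, and let $d\to\infty$, $s^2=o(m)$ and $m=d^{o(1)}$. Let $n$, the law and $T\subseteq[s]$ vary in any way such that*
$$\eta=P\big\{\lambda_{A|T}>d^{(1-\epsilon)|A|}\text{ for some }A\subseteq[s]\setminus T,\ |A|\le t\big\}\to0.\tag{7.4}$$
*Then every procedure of order $t$ with $\log(2s)\log(2sB)\le c_t'\epsilon\log d$ has these properties:*

1. *If $|\hat S|\le d^{\epsilon/3}$ always, then $P\{\hat S\cap\sigma([s]\setminus T)\ne\emptyset\}\to0$.*
2. *$\mathrm{IMR}\ge R(T)-o(1)$.*

*Proof.* The case $T=[s]$ is immediate, so assume $T\ne[s]$. Except with probability $s^2/m\to0$, the active predictors lie in different blocks. Condition on this event, on those blocks, and on the positions of the variables in $T$.

Put $N=\lceil d^{1-\epsilon/2}\rceil$, which is eventually at most $d/m$. For $j\notin T$, generate $\sigma(j)$ by choosing a uniform $N$-subset $G_j$ of its block and then a uniform member of $G_j$. Define the *reduced data* by replacing the active predictors outside $T$ with noise. The reduced data are independent of the sets $G_j$.

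Condition further on the sets $G_j$ and on $\omega$, which denotes all $n+1$ labels and the columns in $T$. The actual and reduced data then have the laws $P_1$ and $P_0$ of Section 7.1. Here $Q=Q_\omega$ is the conditional law of the remaining active columns.

Let $\eta_\omega$ be the conditional probability of the event in (7.4). If $\eta_\omega\le\frac12$, condition $Q_\omega$ on the complement of that event. This changes it by $\eta_\omega$ in total variation, and the result is $(t,\Lambda)$-spread with $\Lambda=2d^{1-\epsilon}$. If $\eta_\omega>\frac12$, use the trivial bound $1\le2\eta_\omega$.

Consider any event determined by the output, $\omega$ and the sets $G_j$. After averaging, its probabilities under the actual and reduced data differ by at most $2\eta$ plus the right side of (7.1).

Take $D=\lceil(t+1)\log(2s)\rceil$ and $K=\lfloor d^{\epsilon/(8D)}\rfloor$. If $c_t'$ is small enough, the budget condition gives
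$$2^{(t+2)D}B^{1/2}\le d^{\epsilon/(64D)}.$$
We also have $K^{-1/4}\le2d^{-\epsilon/(32D)}$ and $K^D(\Lambda/N)^{1/2}\le2d^{-\epsilon/8}$. So the right side of (7.1) is $O(d^{-\epsilon/(64D)})$. This tends to zero, because the budget condition forces $D=O(\sqrt{\log d})$.

For part 1, take the event that $\hat S$ meets $\bigcup_jG_j$. It contains the event in question. Under the reduced data, its probability is at most $d^{\epsilon/3}Nm/d\to0$.

For part 2, take the event $\hat Y\ne Y^{(0)}$. Under the reduced data, $\hat Y$ and $Y^{(0)}$ are independent given $Z_T^{(0)}$, so its probability is at least $R(T)$. $\square$

If $T$ is $0$-closed, as in Example 4.2, then each $\lambda_{A|T}$ in (7.4) equals one. The proposition then applies for every sample size.

**Theorem 7.2.** *Assume (A), fix $\epsilon\in(0,1)$, and put $T=S_t((1-\epsilon)\log d/n)$. Consider any procedure of order $t$, possibly designed for the true law, whose budget satisfies*
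$$\log(2s)\log(2sB)\le\tfrac12c_t'\epsilon\log d.$$
*Every polynomial budget satisfies this for large $n$.*

1. *If the procedure always selects at most $d^{\epsilon/6}$ predictors, then with probability tending to one it selects no active variable with $ne_t(j)\le(1-\epsilon)\log d$.*
2. *Its $\mathrm{IMR}$ is at least $R(T)-o(1)$.*

*Proof.* By Lemma 5.1, $nI(A\mid T)\le(1-\epsilon)|A|\log d$ for all $A\subseteq[s]\setminus T$ with $|A|\le t$. Apply Lemma 5.2 with $\delta=\epsilon/32$ and $x=\frac\epsilon4\log d$. For large $n$, the probability that some such $A$ has $\lambda_{A|T}>d^{(1-\epsilon/2)|A|}$ is at most
$$8ts^t\exp\Big\{-\frac{\epsilon^2\log d}{128\log((n+1)C\Gamma)}\Big\}.$$
This tends to zero by (A). Now apply Proposition 7.1 with $\epsilon/2$.

Finally, (A) implies $\log(2s)=o(\sqrt{\log d})$. Hence $\log(2s)(\log n+\log\log d)=o(\log d)$, which proves the claim about polynomial budgets. $\square$

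**Corollary 7.1.** *Assume (A), and fix the law. Let $\log d/n\to\theta\in[0,\infty)$, where $\theta$ is zero or differs from every $e_t(j)$. The forward scan with the rank score satisfies*
$$P\{\hat S=\sigma(S_t(\theta))\}\to1,\qquad\mathrm{IMR}\to R(S_t(\theta)).$$
*Every procedure of order $t$ with budget $d^{o(1)}$ has $\liminf\mathrm{IMR}\ge R(S_t(\theta))$.*

*Proof.* For small $\epsilon$ and large $n$, both sets $S_t((1\pm\epsilon)\log d/n)$ equal $S_t(\theta)$. The lower bound is then part 2 of Theorem 7.2. The forward scan has polynomial budget and selects at most $tn=d^{o(1)}$ predictors. So Theorem 6.1 and part 1 of Theorem 7.2 identify $\hat S$, and Lemma 5.3 gives its IMR. $\square$

### 7.3. Local effects in monotone models

Tubes are meant to find effects that are confined to a small region. We now compute the cost of having to locate that region.

Let $Z$ be uniform on $[0,1]^s$, let $Y\in\{0,1\}$, and write $p(z)=P(Y=1\mid Z=z)$. For $0<\beta\le1$, let $\mathcal M(\rho)$ be the class of functions $p$ with these properties:

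- In each coordinate, $p$ is either everywhere nondecreasing or everywhere nonincreasing.
- $|p(z)-p(z')|\le\|z-z'\|_\infty^\beta$ for all $z$ and $z'$.
- For each $j$, there are points $z,z'$ that differ only in coordinate $j$ and satisfy $|p(z)-p(z')|\ge\rho$.

Every active variable has a marginal effect, so the cancellation in Example 4.2 cannot occur.

**Theorem 7.3.** *Fix $\beta$ and $1\le t\le s$. Let $n\to\infty$, $d\ge n$, $\log d=o(n)$, $m\to\infty$ and $m=d^{o(1)}$. Put*
$$\rho_n=\Big(\frac{\log d}{n}\Big)^{\beta/(2\beta+2s-t)}.$$
*There are positive constants $a_1,a_2$, depending only on $s$, $t$ and $\beta$, for which the following hold.*

1. *Some procedure of order $t$ with budget $O(m^t\log d)$ selects exactly the active predictors with probability tending to one, uniformly over $\mathcal M(a_1\rho_n)$.*
2. *For a suitable $p\in\mathcal M(\rho_n/8)$, every procedure of order $t$ with budget at most $d^{a_2}$ that selects at most $d^{1/6}$ predictors misses all active predictors with probability tending to one.*

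*Proof.* (1) Put $\rho=a_1\rho_n$. Let $h=1/q$, where $q$ is now the least integer with $q^{-\beta}\le\rho/4$. For large $n$, we have $2\le q\le d$ and $h\ge\frac12(\rho/4)^{1/\beta}$.

A tube $\mathcal T$ for predictor $l$ confines each of $t-1$ other predictors to one of the $q$ grid intervals of length $h$. Define
$$V_{l,\mathcal T}=\frac1n\sum_{i=1}^nY^{(i)}\,1\{X^{(i)}\in\mathcal T\}\big(1\{X_l^{(i)}>1-h\}-1\{X_l^{(i)}<h\}\big).$$
Select $l$ if $|V_{l,\mathcal T}|>h^s\rho/4$ for some tube. Each statistic is available to some site, and each site posts at most $s$ selected indices.

If $l$ is noise, then $EV_{l,\mathcal T}=0$. Now let $l=\sigma(j)$, and suppose without loss of generality that $p$ is nondecreasing in $z_j$. Write that coordinate first. There is a point $z^*$ with $p(1,z^*)-p(0,z^*)\ge\rho$.

For $v>1-h$ and $v'<h$, the difference $p(v,z)-p(v',z)$ is nonnegative for every $z$. It is at least $\rho/2$ when $z$ lies in a grid cell containing $z^*$. Take a tube formed from $t-1$ sides of that cell. Then $EV_{l,\mathcal T}\ge h^s\rho/2$.

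The summands are bounded by one and have second moment at most $2h^t$. Bernstein's inequality gives
$$P\{|V_{l,\mathcal T}-EV_{l,\mathcal T}|\ge h^s\rho/4\}\le2\exp(-nh^{2s-t}\rho^2/80).$$
If $a_1$ is large enough, this is at most $2d^{-2t-1}$. There are at most $d^{2t}$ pairs $(l,\mathcal T)$, so a union bound proves part 1.

(2) Let $h^\beta=\rho_n/8$, and put
$$p(z)=\tfrac12+\big(\min_jz_j-1+h\big)_+^\beta.$$
For large $n$, this function belongs to $\mathcal M(\rho_n/8)$, and $\frac12\le P(Y=1)\le\frac34$.

Let $1\le|A|\le t$. The function $E(p(Z)\mid Z_A)-\frac12$ lies between $0$ and $h^{\beta+s-|A|}$, and it vanishes outside a set of probability $h^{|A|}$. Hence
$$\chi_A^2:=\frac{\operatorname{Var}E(p(Z)\mid Z_A)}{P(Y=0)P(Y=1)}\le6h^{2\beta+2s-t}\le\frac{6\log d}{64n}.$$
It follows that $E\lambda_{A|\emptyset}=(1+\chi_A^2)^{n+1}\le d^{1/4}$. By Markov's inequality, (7.4) holds with $T=\emptyset$ and $\epsilon=\frac12$. Proposition 7.1 completes the proof. $\square$

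**Remark 7.1.** If $t\ge s$, the last statement of Theorem 7.1 can replace (7.1) in these proofs. The lower bounds then hold for all functions of the data. Thus, for fixed $s$, the efficacy $e_s(j)$ and the rate $(\log d/n)^{\beta/(2\beta+s)}$ are the unrestricted limits, and the losses at smaller $t$ are due entirely to the restricted scan.

**Remark 7.2.** We do not claim that the range of budgets in Theorem 7.2 is the largest possible. Nor do we determine the thresholds when the noise predictors are dependent. The lower bounds do remain valid as worst-case bounds over any class of laws that contains ours.

## Appendix

**Proof of Lemma 5.2.** Write $I=I(A\mid T)$ and $w=f_{T\cup A}/f_T$. Let $E_0$ denote expectation when $(Z_T,Y)$ has its true law and $Z_A$ is uniform and independent of it. Put $\phi(w)=w\log w-w+1\ge0$. Then $E_0w=1$ and $E_0\phi(w)=I$. Since $f_{T\cup A}\le\Gamma$,
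$$E_0w^2=\sum_y\int\frac{f_{T\cup A}^2}{f_T}\le\Gamma\sum_y\int\frac{f_{T\cup A}}{f_T}\le C\Gamma.$$
Put $V=n'C\Gamma\ge4$ and $v=\delta/\log V\le\delta$, so that $V^v=e^\delta$.

For $0\le w\le V$,
$$\begin{aligned}w^{1+v}-1-(1+v)(w-1)&\le v(1+v)e^\delta\phi(w),\\1+(1-v)(w-1)-w^{1-v}&\ge v(1-v)e^{-\delta}\phi(w).\end{aligned}$$
In each line, both sides vanish together with their first derivatives at $w=1$. The inequalities follow by comparing second derivatives.

For $w>V$, the first left side is at most $e^\delta w^2/V$, the second is nonnegative, and $\phi(w)\le w^2\log V/V$. Taking expectations gives
$$E_0w^{1+v}\le1+v(1+4\delta)I+e^\delta/n',\qquad E_0w^{1-v}\le1-v(1-2\delta)I+\delta/n'.$$
Under the true law, $E\lambda_{A|T}^{\pm v}=(E_0w^{1\pm v})^{n'}$. By Markov's inequality, the two tails have total probability at most $\{\exp(e^\delta)+e^\delta\}e^{-vx}\le8e^{-vx}$. $\square$

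**Proof of Lemma 5.3.** Consider three tables for the bins of $Z_T$ and the label:

- $P_q$, the probabilities for bins cut at the multiples of $1/q$;
- $P_q'$, the probabilities for bins cut at the sample quantiles;
- $\hat P_q$, the observed relative frequencies for the latter bins.

The sample quantiles are uniformly within $O_P(n^{-1/2})$ of the true ones, and the empirical measure converges at that rate uniformly over boxes. The marginals are uniform, so the entries of the three tables differ uniformly by $O_P(n^{-1/2})$. There are at most $C(\log n)^s$ entries. Hence the tables differ by $o_P(n^{-1/3})$ in $L_1$. Their entropies, and those of their margins, therefore differ by $o_P(1)$.

Evaluated at $P_q$, the expression in braces in (3.1) is the divergence $I(T)$ restricted to a dyadic partition. It tends to $I(T)$ by martingale convergence. This proves the first statement.

Given the training sample, the error of majority vote is within $2\|\hat P_q-P_q'\|_1+\|P_q'-P_q\|_1$ of the Bayes error of $P_q$. The latter tends to $R(T)$, again by martingale convergence. Errors are bounded, so their expectations converge as well. $\square$

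## References

[1] Abbe, E., Boix-Adserà, E., Misiakiewicz, T., 2023. SGD learning on neural networks: leap complexity and saddle-to-saddle dynamics. Conference on Learning Theory.

[2] Braverman, M., Garg, A., Ma, T., Nguyen, H. L., Woodruff, D. P., 2016. Communication lower bounds for statistical estimation problems via a distributed data processing inequality. ACM Symposium on Theory of Computing.

[3] Breiman, L., 2001. Random forests. Machine Learning 45, 5–32.

[4] Chen, J., Chen, Z., 2008. Extended Bayesian information criteria for model selection with large model spaces. Biometrika 95, 759–771.

[5] Chen, Z., Luo, L., Zhang, Z., 2016. Communication lower bounds for distributed convex optimization: partition data on features. arXiv:1612.00599.

[6] Csiszár, I., Körner, J., 2011. Information Theory: Coding Theorems for Discrete Memoryless Systems, 2nd ed. Cambridge University Press.

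[7] Doksum, K., Tang, S., Tsui, K.-W., 2008. Nonparametric variable selection: the EARTH algorithm. Journal of the American Statistical Association 103, 1609–1620.

[8] Fan, J., Lv, J., 2008. Sure independence screening for ultrahigh dimensional feature space. Journal of the Royal Statistical Society B 70, 849–911.

[9] Garg, S., Hastings, J., Pabbaraju, C., Sharan, V., 2026. A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

[10] Håstad, J., Goldmann, M., 1991. On the power of small-depth threshold circuits. Computational Complexity 1, 113–129.

[11] Joshi, N., Misiakiewicz, T., Srebro, N., 2024. On the complexity of learning sparse functions with statistical and gradient queries. arXiv:2407.05622.

[12] Kumar, A., Meka, R., Sahai, A., 2019. Leakage-resilient secret sharing against colluding parties. IEEE Symposium on Foundations of Computer Science.

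[13] Lee, L. K., Krishnamoorthy, R., Piatkowski, N., 2026. High-order Markov blanket discovery via a k-order relaxation of the faithfulness assumption. arXiv:2607.26357.

[14] Liu, K., Ruan, F., 2020. A self-penalizing objective function for scalable interaction detection. arXiv:2011.12215.

[15] Loh, W.-Y., 2009. Improving the precision of classification trees. Annals of Applied Statistics 3, 1710–1737.

[16] Malyutov, M. B., 1978. The separating property of random matrices. Mathematical Notes 23, 84–91.

[17] Rashtchian, C., Woodruff, D. P., Ye, P., Zhu, H., 2021. Average-case communication complexity for statistical problems. Conference on Learning Theory.

[18] Scarlett, J., Cevher, V., 2017. Limits on support recovery with probabilistic models: an information-theoretic framework. IEEE Transactions on Information Theory 63, 593–620.

[19] Sherstov, A. A., 2014. Communication lower bounds using directional derivatives. Journal of the ACM 61 (6), Article 34.

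[20] Tang, S., Chen, L., Tsui, K.-W., Doksum, K., 2014. Nonparametric variable selection and classification: the CATCH algorithm. Computational Statistics and Data Analysis 72, 158–175.

[21] Thanei, G.-A., Meinshausen, N., Shah, R. D., 2016. The xyz algorithm for fast interaction search in high-dimensional data. arXiv:1610.05108.

[22] Wang, H., 2009. Forward regression for ultra-high dimensional variable screening. Journal of the American Statistical Association 104, 1512–1524.

[23] Scalable estimation and inference for feature-distributed high-dimensional data, 2026. arXiv:2612.12417.
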